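\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A short proof of the Br\'ezis-Browder theorem\\ for $p$-monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the $p$-monotone Br\'ezis-Browder theorem of Bueno and Cotrina, and supply a hypothesis that one of its implications needs. First we express maximality as an inclusion between the domains of a linear operator and of its adjoint. We then pass $p$-monotonicity to the adjoint by reading a cycle backwards. The only tools are the Hahn-Banach and open mapping theorems; in particular, the classical Br\'ezis-Browder theorem is not used. Finally, by a separate argument, we show that the domain need not be closed.
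\end{abstract}

\section{Introduction and definitions}

Let $X$ be a real reflexive Banach space with dual $X^*$, and fix an integer $p\geq 1$. An \emph{operator} $T:X\tos X^*$ is a subset of $X\times X^*$, and we write
\[
T(x)=\{x^*\::\:(x,x^*)\in T\},\qquad \dom(T)=\{x\::\:T(x)\neq\emptyset\}.
\]
We call $T$ \emph{linear} when it is a linear subspace of $X\times X^*$.

A \emph{cycle} in $T$ is a family $\{(x_i,x_i^*)\}_{i=0}^p\subset T$, with indices read modulo $p+1$. The operator $T$ is \emph{$p$-monotone} when all of its cycles satisfy
\begin{equation}\label{eq:forward}
\sum_{i=0}^p\inner{x_{i+1}-x_i}{x_i^*}\leq 0.
\end{equation}
A cycle read backwards is again a cycle, so in that case we also have
\begin{equation}\label{eq:backward}
\sum_{i=0}^p\inner{x_{i-1}-x_i}{x_i^*}\leq 0.
\end{equation}
A $p$-monotone operator is \emph{maximal $p$-monotone} when it has no proper $p$-monotone extension. For $p=1$ one speaks of \emph{monotone} and \emph{maximal monotone} operators. Since a cycle may repeat a point, $p$-monotone operators are monotone.

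The \emph{annihilators} of $A\subset X$ and $B\subset X^*$ are denoted by $A^\bot\subset X^*$ and $B^\bot\subset X$, and the \emph{adjoint} of $T$ is
\[
T^*=\{(y,y^*)\in X\times X^*\::\:\inner{x}{y^*}=\inner{y}{x^*},\ \forall\,(x,x^*)\in T\}.
\]
By reflexivity, the continuous linear functionals on $X\times X^*$ are exactly the maps $(x,x^*)\mapsto\inner{x}{y^*}-\inner{y}{x^*}$. Thus $T^*$ is the annihilator of $T$, and so it is linear with closed graph. By the Hahn-Banach theorem, $A^{\bot\bot}=A$, $B^{\bot\bot}=B$ and $T^{**}=T$ whenever $A$, $B$ and $T$ are closed subspaces.

\section{On linear operators with closed domain}

This section compares the domains of $T$ and $T^*$. Its two lemmas are known, see \cite[Fact~2.10, Propositions~5.1 and~5.2]{BBWY} and \cite{Cross}. We prove them so that the whole argument is on the page.

\begin{lemma}\label{lem:ext}
Let $T:X\tos X^*$ be linear. If $S\supset T$ is monotone then $\dom(S)\subset T(0)^\bot$.
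\end{lemma}
\begin{proof}
Take $(y,y^*)\in S$ and $x^*\in T(0)$. For every $t\in\R$ we have $(0,tx^*)\in S$, hence $\inner{y}{y^*-tx^*}\geq 0$. This forces $\inner{y}{x^*}=0$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $T:X\tos X^*$ be linear, with closed graph and closed domain. Then $\dom(T^*)=T(0)^\bot$. In particular, $\dom(T^*)$ is closed.
\end{lemma}
\begin{proof}
If $(y,y^*)\in T^*$ and $x^*\in T(0)$ then $\inner{y}{x^*}=\inner{0}{y^*}=0$. Conversely, given $y\in T(0)^\bot$, the formula
\[
f(x)=\inner{y}{x^*},\qquad (x,x^*)\in T,
\]
defines a linear functional on $\dom(T)$. The open mapping theorem, applied to the projection of $T$ onto $\dom(T)$, gives $c>0$ such that $x^*$ can always be chosen with $\|x^*\|\leq c\|x\|$. So $f$ is bounded and extends to some $y^*\in X^*$, which means that $(y,y^*)\in T^*$.
\end{proof}

The next proposition recasts, in terms of the adjoint, the maximality criteria of \cite[Proposition~5.2]{BBWY} (for $p=1$) and \cite[Theorem~3.4]{BC}. As in \cite{BBWY}, sufficiency comes from Minty's perturbation argument.

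\begin{proposition}\label{pro:max}
Let $T:X\tos X^*$ be linear and $p$-monotone, with closed graph and closed domain. Then $T$ is maximal $p$-monotone if, and only if, $\dom(T^*)\subset\dom(T)$.
\end{proposition}
\begin{proof}
Put $D=\dom(T)$. By Lemma~\ref{lem:dom}, the inclusion reads $T(0)^\bot\subset D$. Taking annihilators, it is equivalent to $D^\bot\subset T(0)$.

Adding elements of $D^\bot$ to the $x_i^*$ does not change the sum in~\eqref{eq:forward}, so $T+(\{0\}\times D^\bot)$ is a $p$-monotone extension of $T$. If $T$ is maximal, it follows that $D^\bot\subset T(0)$.

Conversely, assume the inclusion, and let $(y,y^*)$ belong to a monotone extension of $T$. By Lemma~\ref{lem:ext}, $y\in T(0)^\bot\subset D$, so there is $z^*\in T(y)$. For $(x,x^*)\in T$, comparing $(y,y^*)$ with $(y+tx,z^*+tx^*)\in T$ gives
\[
t\inner{x}{z^*-y^*}+t^2\inner{x}{x^*}\geq 0,\qquad\forall\,t\in\R.
\]
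The coefficient of $t$ must vanish. Hence $y^*-z^*\in D^\bot\subset T(0)$ and $(y,y^*)\in T$.
\end{proof}

\section{The Br\'ezis-Browder theorem}

Br\'ezis and Browder \cite[Theorem~2]{BB} (see also \cite[Fact~2.8]{BBWY}) proved that, for a linear monotone operator $T$ with closed graph and for $p=1$, these three conditions are equivalent:
\begin{enumerate}
\item $T$ is maximal $p$-monotone;
\item $T^*$ is maximal $p$-monotone;
\item $T^*$ is $p$-monotone.
\end{enumerate}
The equivalence for arbitrary $p$ is due to Cotrina \cite{Cotrina} in finite dimensions, and to Bueno and Cotrina \cite[Theorem~4.9]{BC} in reflexive spaces, when $\dom(T)$ is closed. The arXiv version of \cite{BC} omits the monotonicity of $T$, both from that theorem and from the classical one used to prove it. Without some such hypothesis, {\it 3} implies neither {\it 1} nor {\it 2}.

\begin{example}
Let $X=\R$ and $T=\R\times\R$. Then $T^*=\{(0,0)\}$ is $p$-monotone but not maximal, and $T$ is not even monotone.
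\end{example}

The order $p$ enters through a single summation by parts. It is the shift of indices that also underlies \cite[Proposition~4.8]{BC}; for continuous operators on Hilbert spaces, compare \cite{BBW}. Equality of the two domains was used in a similar way in \cite[Corollary~4.2]{BWY}, to pass rectangularity to the adjoint.

\begin{lemma}\label{lem:reverse}
Let $T:X\tos X^*$ be $p$-monotone. If $\dom(T^*)\subset\dom(T)$ then $T^*$ is $p$-monotone.
\end{lemma}
\begin{proof}
Given a cycle $\{(x_i,y_i^*)\}_{i=0}^p$ in $T^*$, choose $x_i^*\in T(x_i)$. Then $\inner{x_j}{y_i^*}=\inner{x_i}{x_j^*}$ for all $i,j$ and, by~\eqref{eq:backward},
\[
\sum_{i=0}^p\inner{x_{i+1}-x_i}{y_i^*}=\sum_{i=0}^p\inner{x_i}{x_{i+1}^*-x_i^*}=\sum_{i=0}^p\inner{x_{i-1}-x_i}{x_i^*}\leq 0.\qedhere
\]
\end{proof}

We can now prove the theorem of Bueno and Cotrina.

\begin{theorem}\label{teo:main}
Let $T:X\tos X^*$ be linear, with closed graph and closed domain. Then conditions 1 and 2 are equivalent, and they imply 3. If $T$ is monotone or, more generally, if
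\begin{equation}\label{eq:H}
\dom(T)\subset T(0)^\bot,
\end{equation}
then all three conditions are equivalent.
\end{theorem}
\begin{proof}
Implication {\it 1} $\to$ {\it 3} is Proposition~\ref{pro:max} followed by Lemma~\ref{lem:reverse}.

Assume {\it 3} and~\eqref{eq:H}. By Lemma~\ref{lem:dom}, $T^*$ has closed domain and
\[
\dom(T^{**})=\dom(T)\subset T(0)^\bot=\dom(T^*).
\]
Thus Proposition~\ref{pro:max}, applied to $T^*$, gives {\it 2}.

By Lemma~\ref{lem:ext} with $S=T$, \eqref{eq:H} holds whenever $T$ is monotone, and in particular under {\it 1}. Therefore {\it 1} $\to$ {\it 2} needs no extra hypothesis. Applied to $T^*$, whose graph and domain are closed, this implication is {\it 2} $\to$ {\it 1}.
\end{proof}

\begin{remark}
Condition {\it 1} implies~\eqref{eq:H}, so no weaker hypothesis yields {\it 3} $\to$ {\it 1}. Hence Theorem~\ref{teo:main} covers every operator for which the conclusion of \cite[Theorem~4.9]{BC} is true.
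\end{remark}

\begin{remark}
Besides a criterion like Proposition~\ref{pro:max}, the proof in \cite{BC} uses two auxiliary operators on $X^{p+1}$. It relates their monotonicity and maximality to those of $T$ and $T^{-1}$, compares their adjoints, and then applies the classical theorem twice, in $X^{p+1}$ and in $X$. The simplified proofs of the classical theorem \cite{Simons,Yao} rest, in turn, on convex duality. Here Lemmas~\ref{lem:dom} and~\ref{lem:reverse} replace all of these steps.
\end{remark}

\subsection{On operators with non-closed domain}

The proof of Theorem~\ref{teo:main} is complete, and uses nothing below. As a complement, we show that the closedness of the domain can be dropped if one does allow Fenchel duality and the classical theorem.

The first proposition is in \cite[Theorem~3.4]{BC} for closed domains. Its proof follows the duality method of \cite{SZ}, which is also the approach to $p$-monotone extensions in \cite{BW,BotCse}. Linearity provides the convexity that this method needs.

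\begin{proposition}\label{pro:A}
Every linear maximal $p$-monotone operator $T:X\tos X^*$ is maximal monotone.
\end{proposition}
\begin{proof}
For $z=((x_i,x_i^*))_{i=1}^p\in(X\times X^*)^p$, set
\[
Q(z)=\sum_{i=1}^{p-1}\inner{x_i-x_{i+1}}{x_i^*}+\inner{x_p}{x_p^*},\qquad Lz=(x_1,x_p^*).
\]
For the cycle formed by a point $(u,u^*)$ followed by $z$, the sum in~\eqref{eq:forward} equals
\[
\sigma(u,u^*;z)=\inner{x_1}{u^*}+\inner{u}{x_p^*}-Q(z)-\inner{u}{u^*}.
\]
Taking $(u,u^*)=(0,0)$ shows that the quadratic form $Q$ is non-negative on the subspace $T^p=T\times\dots\times T$. Hence $Q$ is convex on every translate of $T^p$.

Let $w$ belong to a monotone extension of $T$, and put $S=T-w$. Then $\inner{x}{x^*}\geq 0$ on $S$. Also, $S$ is maximal $p$-monotone, because translations preserve the sum in~\eqref{eq:forward}. Let $g(x,x^*)=\frac12\|x\|^2+\frac12\|x^*\|^2$. For $z\in S^p$, the inequality $\sigma(x_1,x_1^*;z)\leq 0$ gives
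\[
Q(z)\geq\inner{x_1}{x_p^*}\geq -g(Lz).
\]

The Fenchel-Rockafellar theorem (see \cite[Theorem~1]{BotCse}) states that
\[
\inf\,(f+g\circ L)=\max_v\,\{-f^*(L^*v)-g^*(-v)\}
\]
for $f$ proper and convex, $g$ finite, convex and continuous, and $L$ linear and continuous. Take $f=Q$ on $S^p$ and $f=+\infty$ elsewhere. The infimum is non-negative and $g^*(-u^*,-u)=g(u,u^*)$, so there is $(u,u^*)\in X\times X^*$ with
\begin{equation}\label{eq:dual}
\sigma(u,u^*;z)\leq -g(u,u^*)-\inner{u}{u^*}\leq 0,\qquad\forall\,z\in S^p.
\end{equation}
A point with $\sigma(u,u^*;\cdot)\leq 0$ on $S^p$ can be added to $S$ without losing $p$-monotonicity \cite[Proposition~2.7]{BBBRW}. Thus $(u,u^*)\in S$ and $\inner{u}{u^*}\geq 0$. When all entries of $z$ equal $(u,u^*)$, the left side of~\eqref{eq:dual} is zero, so $g(u,u^*)\leq 0$. Therefore $(0,0)=(u,u^*)\in S$, that is, $w\in T$.
\end{proof}

The second proposition takes the place of Lemma~\ref{lem:reverse}. The cycle in $T$ is now built one point at a time.

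\begin{proposition}\label{pro:B}
Let $T:X\tos X^*$ be linear, $p$-monotone and maximal monotone. Then $T^*$ is $p$-monotone.
\end{proposition}
\begin{proof}
By maximality, for each $(a,a^*)\in X\times X^*$ some $(x,x^*)\in T$ satisfies $\inner{x-a}{x^*-a^*}\leq 0$. Let $\{(y_i,y_i^*)\}_{i=0}^p$ be a cycle in $T^*$. After a translation, we may assume $(y_0,y_0^*)=(0,0)$. Put $(x_0,x_0^*)=(0,0)$ and choose $(x_i,x_i^*)\in T$, successively for $i=1,\ldots,p$, so that
\[
\inner{(x_i-x_{i-1})+(y_{i+1}-y_i)}{x_i^*+y_i^*}\leq 0.
\]
This also holds for $i=0$, as $x_0^*+y_0^*=0$. When we add these $p+1$ inequalities the mixed terms cancel, because
\[
\sum_{i=0}^p\inner{y_{i+1}-y_i}{x_i^*}=\sum_{i=0}^p\inner{x_i}{y_{i+1}^*-y_i^*}=-\sum_{i=0}^p\inner{x_i-x_{i-1}}{y_i^*}.
\]
What remains, together with~\eqref{eq:backward}, is
\[
\sum_{i=0}^p\inner{y_{i+1}-y_i}{y_i^*}\leq\sum_{i=0}^p\inner{x_{i-1}-x_i}{x_i^*}\leq 0.\qedhere
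\]
\end{proof}

\begin{theorem}
Conditions 1, 2 and 3 are equivalent for every linear monotone operator $T:X\tos X^*$ with closed graph.
\end{theorem}
\begin{proof}
Propositions~\ref{pro:A} and~\ref{pro:B} give {\it 1} $\to$ {\it 3}. Under {\it 3}, the classical theorem shows that $T^*$ is maximal monotone, and {\it 2} follows. Finally, {\it 2} $\to$ {\it 1} is the implication {\it 1} $\to$ {\it 2} for $T^*$.
\end{proof}

\end{document}
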